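# A Short Geometrical Proof of the Sensor Placement Theorem for Cone-Invariant Systems under Zero-Dynamics Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A zero-dynamics attack drives the state of a system without appearing at its output. Chen et al. showed that a stable system leaving a proper cone invariant has no real nonnegative zero if its single sensor lies in the interior of the dual cone. If the state matrix is cone-irreducible, any nonzero sensor in the dual cone suffices. Their proof relies on the Perron–Frobenius theory of cones. This paper gives a short, self-contained proof of the full theorem. It rests on one observation, used twice: a continuous nonnegative function with zero integral vanishes identically. The first use shows that a failed sensor is blind to an invariant cone, and the second finds an eigenvector in that cone. No fixed point theorem, Jordan form, or theory of faces is needed. The same tools cover marginally stable systems with a cone-irreducible state matrix.

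**Key words.** Undetectable attacks; sensor placement; cone-invariant systems; cone-irreducibility.

## 1. Introduction

Networked control systems can be attacked through their actuators, and some attacks leave no trace in the measurements. Zero-dynamics attacks achieve this by exciting a zero of the system [1]. One countermeasure is to add sensors until the dangerous zeros disappear [2], which raises the question of how few sensors are enough.

For a stable system that leaves a proper cone invariant, Chen, Wei, Chen, Sandberg, Johansson, and Chen [3, Theorem 4.2] proved that one sensor removes all real nonnegative zeros. Any sensor in the interior of the dual cone will do. If the state matrix has no eigenvector on the boundary of the cone, a sensor on the boundary of the dual cone will also do. The difficulty lies in this second assertion, whose proof must produce an eigenvector.

In [3], the resolvent is evaluated at two points to construct an invariant face. The eigenvector then comes from Vandergraft's equivalence between two notions of irreducibility [4]. A shorter route is to find a subcone invariant under the flow and quote the Perron–Frobenius theorem of Schneider and Vidyasagar [5, Theorem 6], as Mason and Wirth do in [6, Lemma 1.2]. Both routes leave the main work to the quoted theorem. Theorems of this type have been proved by fixed point arguments [7], by the Jordan form [8], and by analyzing the poles of the resolvent [9, Theorem 4.1]. More recently, de Seguins Pazzis [10, Appendix A.2] gave an elementary proof for a single linear map, which passes through Zorn's lemma to a minimal invariant subcone.

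In this paper we prove the whole theorem, eigenvector included, from compactness, the Cauchy–Schwarz inequality, and the integral formula for the resolvent. We intersect the images of an invariant cone under the powers of the resolvent. A unit vector of this intersection that makes the largest angle with a fixed positive functional is then an eigenvector.

The contribution is the proof, and several of its ingredients have precedents. The reduction to an invariant subcone is standard for positive semigroups; compare [6, 11]. The intersection is the *core* studied by Pullman [12] and by Tam and Schneider [13]. The last step follows the idea of the extreme-point proof of Bernstein's theorem [14]. The closest work is [10], which also obtains an eigenvector by shrinking the cone. Here the resolvent is itself an average of the flow, so one explicit intersection suffices and no minimal cone is needed. The last step then repeats the observation already used for the sensor.

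Section 2 collects the preliminaries, and Section 3 recalls the attack model. Section 4 proves the theorem and its marginally stable counterpart. Section 5 shows that the eigenvector step cannot be bypassed, Section 6 gives an example, and Section 7 concludes.

## 2. Mathematical Preliminaries

### 2.1. Convex Cones

All cones are convex, and $\|\cdot\|$ is the Euclidean norm. A cone $\mathcal K\subset\mathbb R^n$ is *pointed* if $\mathcal K\cap-\mathcal K=\{0\}$. It is *proper* if it is closed and pointed and has nonempty interior. Its dual is
$$\mathcal K^*=\{c: c^\top x\ge0\ \text{for all } x\in\mathcal K\}.$$
Another inner product is accommodated by passing to orthonormal coordinates. We use three elementary facts about a nonzero closed pointed cone $\mathcal K$.

**(F1)** If $c\in\operatorname{int}\mathcal K^*$ and $x\in\mathcal K\setminus\{0\}$, then $c^\top x>0$. Indeed, $(c-\varepsilon x)^\top x\ge0$ for small $\varepsilon>0$.

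**(F2)** If $c\in\mathcal K^*\setminus\{0\}$, $x\in\mathcal K$, and $c^\top x=0$, then $x\in\partial\mathcal K$. Indeed, $x-\varepsilon c\notin\mathcal K$ for all $\varepsilon>0$.

**(F3)** Some vector $f$ satisfies $f^\top x>0$ for all $x\in\mathcal K\setminus\{0\}$. Indeed, the convex hull of the unit vectors of $\mathcal K$ is compact, and it misses the origin by pointedness. Take for $f$ its point nearest to the origin.

### 2.2. Matrices

Fix $A\in\mathbb R^{n\times n}$.

**Definition 2.1.** An *invariant cone* is a nonzero closed pointed cone $\mathcal F$ such that $e^{tA}\mathcal F\subset\mathcal F$ for all $t\ge0$. Its interior may be empty. If $\mathcal K$ is a proper invariant cone, $A$ is *$\mathcal K$-irreducible* when none of its eigenvectors lies on $\partial\mathcal K$.

This is the notion of irreducibility in [3, Definition 2.6].

Let $s$ be a real number such that $A-sI$ is Hurwitz. Integrating the derivative of $e^{t(A-sI)}$ gives
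$$R:=(sI-A)^{-1}=\int_0^\infty e^{-st}e^{tA}\,dt. \tag{2.1}$$
Let $\mathcal F$ be an invariant cone. For $w\in\mathcal F$, the vector $Rw$ is a limit of Riemann sums lying in $\mathcal F$, so $R\mathcal F\subset\mathcal F$. If also $h\in\mathcal F^*$, then $h^\top Rw$ is the integral of a continuous nonnegative function. Therefore
$$h^\top Rw\ge0,\qquad\text{with equality only if } h^\top e^{tA}w=0\ \text{ for all } t\ge0. \tag{2.2}$$

### 2.3. Cone-Invariant Systems

Consider the single-input, single-output system
$$\dot x(t)=Ax(t)+bu(t),\qquad y(t)=c^\top x(t). \tag{2.3}$$
Following [3], it is *cone-invariant* over a proper cone $\mathcal K$ if $x(0)\in\mathcal K$ and $u\ge0$ imply $x(t)\in\mathcal K$ and $y(t)\ge0$ for all $t\ge0$. It is *stable* if $A$ is Hurwitz.

Taking $u=0$ shows that $\mathcal K$ is then an invariant cone, and this is all we use of the definition. In particular, the characterization of invariance by cross-positivity [5] is not needed.

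## 3. Undetectable Attacks

The attacks under study are the inputs
$$u(t)=-e^{s_0t}d_0,\qquad s_0\ge0,\quad d_0\in\mathbb R. \tag{3.1}$$
They are governed by the system matrix
$$P(s_0)=\begin{bmatrix}s_0I-A&b\\ c^\top&0\end{bmatrix}.$$
If $(\zeta,d_0)\in\ker P(s_0)$, then $x(t)=e^{s_0t}\zeta$ solves (2.3) under (3.1) with zero output, so the attack is undetectable. When $A$ is Hurwitz, a Schur complement gives
$$\det P(s_0)=-\det(s_0I-A)\;c^\top(s_0I-A)^{-1}b. \tag{3.2}$$

## 4. Sensor Placement

### 4.1. Protection via Sensor Placement

In [3], the attacker acts through a coordinate vector $b\in\Lambda_{\mathcal K}=\{e_i:e_i\in\mathcal K\}$, and the defender measures one coordinate, $c=e_j$.

**Definition 4.1** ([3, Definition 4.1]). The sensor $c$ is *successful* against $b$ if, for every $s_0\ge0$, either

1. $P(s_0)$ has rank $n+1$, or
2. $P(s_0)$ is singular, but $d_0=0$ for every $(\zeta,d_0)\in\ker P(s_0)$.

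### 4.2. Sensor Placement Strategy

We state the theorem for arbitrary vectors $b$ and $c$, since coordinates play no part in the proof.

**Theorem 4.2.** *Let $A$ be Hurwitz, let $\mathcal K$ be a proper invariant cone, and let $b\in\mathcal K\setminus\{0\}$ and $c\in\mathcal K^*\setminus\{0\}$. Suppose that $c\in\operatorname{int}\mathcal K^*$ or that $A$ is $\mathcal K$-irreducible. Then*
$$c^\top(s_0I-A)^{-1}b>0\quad\text{and}\quad\operatorname{rank}P(s_0)=n+1\qquad\text{for all } s_0\ge0.$$
*In particular, for a stable cone-invariant system and any $b\in\Lambda_{\mathcal K}$, every sensor $e_j\in\operatorname{int}\mathcal K^*$ is successful. If $A$ is $\mathcal K$-irreducible, so is every sensor $e_j\in\mathcal K^*$.*

The last two sentences are Theorem 4.2 of [3]. The proof uses one lemma, in which $A$ need not be stable.

**Lemma 4.3.** *Every invariant cone $\mathcal F$ contains an eigenvector of $A$.*

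*Proof.* Choose $s$ with $A-sI$ Hurwitz, and let $R$ be as in (2.1). Since $R$ is invertible and commutes with $e^{tA}$, the sets
$$\mathcal F\supset R\mathcal F\supset R^2\mathcal F\supset\cdots$$
are invariant cones. Their unit vectors form nested nonempty compact sets. Hence
$$\mathcal C=\bigcap_{k\ge0}R^k\mathcal F$$
is nonzero, and is an invariant cone. Moreover $R^{-1}\mathcal C\subset\mathcal C$, because $R^{-1}$ maps $R^{k+1}\mathcal F$ onto $R^k\mathcal F$.

By (F3), take $f$ positive on $\mathcal C\setminus\{0\}$. Let $v$ minimize $f^\top x$ over the unit vectors of $\mathcal C$, and put $m=f^\top v>0$ and $h=f-mv$. Then $h^\top v=0$, and
$$h^\top x\ \ge\ m\big(\|x\|-v^\top x\big)\ \ge\ 0\qquad\text{for all } x\in\mathcal C. \tag{4.1}$$

The vector $w=R^{-1}v=(sI-A)v$ lies in $\mathcal C$, and $h^\top Rw=0$. Applying (2.2) to $\mathcal C$ at $t=0$ gives $h^\top w=0$. By (4.1), $v^\top w=\|w\|$, which is the case of equality in the Cauchy–Schwarz inequality. Thus $w=\|w\|v$, that is, $Av=(s-\|w\|)v$. ∎

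*Proof of Theorem 4.2.* Take $s=s_0$ in (2.1). By (2.2) and (3.2), it suffices to exclude $c^\top Rb=0$. If this equality holds, (2.2) places $b$ in
$$\mathcal F=\{x\in\mathcal K:\ c^\top e^{tA}x=0\ \text{ for all } t\ge0\}.$$
In particular $c^\top b=0$, which (F1) forbids when $c\in\operatorname{int}\mathcal K^*$.

Suppose instead that $A$ is $\mathcal K$-irreducible. The set $\mathcal F$ is a closed subcone of $\mathcal K$ containing $b\ne0$, and each $e^{tA}$, $t\ge0$, maps it into itself. By Lemma 4.3 it contains an eigenvector $v$. Since $c^\top v=0$, (F2) puts $v$ on $\partial\mathcal K$, a contradiction. ∎

The same proof identifies exactly which sensors protect the whole cone. The criterion is an eigenvector test of the kind familiar from stochastic control [15].

**Corollary 4.4.** *Let $A$ be Hurwitz, let $\mathcal K$ be a proper invariant cone, and let $c\in\mathcal K^*$. Then $c$ is successful against every $b\in\mathcal K\setminus\{0\}$ if and only if $c^\top v>0$ for every eigenvector $v$ of $A$ in $\mathcal K$.*

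*Proof.* If $c$ fails against some $b$, then $c^\top(s_0I-A)^{-1}b=0$ for some $s_0\ge0$. The cone $\mathcal F$ above then contains an eigenvector $v$, and $c^\top v=0$.

Conversely, let $v\in\mathcal K\setminus\{0\}$ satisfy $Av=\lambda v$ and $c^\top v=0$, and take $b=v$. Then $(-v,\,s_0-\lambda)\in\ker P(s_0)$. Since $\lambda<0$, the last entry is nonzero, so $c$ fails against $b$. ∎

### 4.3. Marginally Stable Cone-Invariant Systems

The same tools give [3, Theorem 4.7], and they show that the first alternative of Definition 4.1 always holds.

**Theorem 4.5.** *Let $\mathcal K$ be a proper invariant cone. Suppose that $A$ is $\mathcal K$-irreducible and that the largest real part of its eigenvalues is $0$. Then $\operatorname{rank}P(s_0)=n+1$ for all $s_0\ge0$, $b\in\mathcal K\setminus\{0\}$, and $c\in\mathcal K^*\setminus\{0\}$.*

*Proof.* For $s_0>0$, apply Theorem 4.2 to the Hurwitz matrix $A-s_0I$ at the point $0$. It remains to treat $s_0=0$.

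The cone $\mathcal K^*$ is an invariant cone for $A^\top$. Lemma 4.3 gives $q\in\mathcal K^*\setminus\{0\}$ with $q^\top A=\mu q^\top$, and $\mu\le0$. For $x\in\mathcal K\setminus\{0\}$, Theorem 4.2 applied to $A-I$ yields
$$q^\top x=(1-\mu)\,q^\top(I-A)^{-1}x>0.$$
By compactness, $q^\top x\ge\gamma\|x\|$ on $\mathcal K$ for some $\gamma>0$. Hence $\gamma\|e^{tA}x\|\le e^{\mu t}q^\top x$ for $x\in\mathcal K$ and $t\ge0$. Since $\mathcal K$ spans $\mathbb R^n$, $\mu<0$ would make $A$ Hurwitz. Thus $q^\top A=0$.

Now let $A\zeta=bd_0$ and $c^\top\zeta=0$. Multiplying by $q^\top$ gives $d_0=0$, so $A\zeta=0$. By Lemma 4.3, $\mathcal K$ contains an eigenvector $v$. Its eigenvalue is $0$, because $q^\top Av=0$ and $q^\top v>0$. Irreducibility puts $v$ in the interior of $\mathcal K$, so $c^\top v>0$ by (F2).

Suppose that $\zeta\ne0$. A closed pointed cone contains no line, so the line $v+\mathbb R\zeta$ meets $\partial\mathcal K$ at some point $p$. Then $Ap=0$ and $c^\top p=c^\top v>0$, so $p$ is an eigenvector on the boundary. This contradiction shows that $\ker P(0)=\{0\}$. ∎

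## 5. Further Discussion on the Eigenvector Step

Theorem 4.2 implies Lemma 4.3 for proper cones, so any proof of the theorem has to establish this fact or import it.

To see this, suppose that a proper invariant cone $\mathcal K$ contains no eigenvector of $A$. After shifting $A$ and changing coordinates, we may assume that $A+I$ is Hurwitz and that $e_1\in\operatorname{int}\mathcal K$. Set
$$\hat A=\begin{bmatrix}A&e_1\\0&-1\end{bmatrix},\qquad \hat{\mathcal K}=\mathcal K\times\mathbb R_+ .$$
The matrix $\hat A$ is Hurwitz, and $\hat{\mathcal K}$ is invariant by the variation of constants formula.

The only eigenvectors of $\hat A$ in $\hat{\mathcal K}$ are the positive multiples of $\big((-I-A)^{-1}e_1,\,1\big)$. They are interior points, because $(-I-A)^{-1}$ is invertible and maps $\mathcal K$ into itself. Thus $\hat A$ is $\hat{\mathcal K}$-irreducible. Yet $e_{n+1}^\top(s_0I-\hat A)^{-1}e_1=0$, contrary to Theorem 4.2.

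## 6. Example

Let $\mathcal K=\{x\in\mathbb R^3:x_1\ge(x_2^2+x_3^2)^{1/2}\}$ be the Lorentz cone, which is self-dual, and let
$$A=\begin{bmatrix}-1&0&0\\0&-1&-4\\0&4&-1\end{bmatrix},\qquad b=\begin{bmatrix}1\\1\\0\end{bmatrix},\qquad c=\begin{bmatrix}1\\0\\-1\end{bmatrix}.$$
The flow is a damped rotation about $e_1$. The real eigenvectors are the nonzero multiples of $e_1$, so $A$ is $\mathcal K$-irreducible.

This system shows why Lemma 4.3 iterates the resolvent. Since $e^{tA}\mathcal K=\mathcal K$ for all $t$, the flow itself does not shrink the cone. With $R=-A^{-1}$, however,
$$R^k\mathcal K=\{x:(x_2^2+x_3^2)^{1/2}\le17^{-k/2}x_1\},$$
and these cones close down on the ray of the eigenvector $e_1$.

Both $b$ and $c$ lie on the boundary of the cone, and
$$c^\top(sI-A)^{-1}b=\frac{(s-1)^2+12}{(s+1)\big((s+1)^2+16\big)}.$$
This function is positive for $s\ge0$, as Theorem 4.2 asserts. It vanishes at $s=1\pm2\sqrt3\,\mathrm i$, so the restriction to real $s_0$, made in [3] and here, cannot be removed from Theorem 4.2.

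## 7. Conclusion

We have given a self-contained proof of the sensor placement theorem of [3] for stable systems with a proper invariant cone. A sensor that fails at a real nonnegative point is blind to an invariant subcone. The core of that subcone under the resolvent contains an eigenvector, which irreducibility forbids. Both steps come from the positivity statement (2.2). The second-order multi-agent and multi-input problems of [3] have not been considered here.
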